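\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Let}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}[1]{\boldsymbol{1}_{#1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Vs}{V_{\mathrm{ssp}}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{prgr}[equation]{}
\newtheorem{assumption}[equation]{Assumption}
\allowdisplaybreaks

\title[Discounted Control up to a Hitting Time]{Discounted Control of Linear Systems up to a Hitting Time: Global Recovery and Uniform Near-optimality}
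\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the optimal policy of a discounted stochastic shortest path problem reaches its target. The system is linear with bounded controls, the target is compact with positive measure, and the noise is centered, light-tailed, has a regular (e.g., Gaussian) density and excites every mode. First we prove that if the target can be reached in finite expected time from every state, then for all discount factors $\alpha$ close to $1$ the discount-optimal policy reaches it in expected time at most $1+C(1-\alpha)^{1/(2\nu-1)}$ times the minimum, uniformly over the entire state space. Here $\nu\ge1$ bounds the size of the Jordan blocks on the unit circle. We then deduce closed-loop stability, and obtain the same guarantees for a rolling-horizon policy with a state-dependent horizon. Finally we show that $\alpha$ cannot be arbitrary: for a triple integrator with small $\alpha$, the discount-optimal policy misses the target with positive probability from every state outside it.
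\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

Bounded controls cannot keep a linear system with Gaussian noise inside a bounded safe set $K$ forever. A predictive controller for such a system therefore needs a \emph{recovery strategy}, which takes over when the state leaves $K$. Chatterjee, Cinquemani, Chaloulos and Lygeros~\cite{CCCL} proposed to design it by minimizing an expected discounted cost up to the hitting time $\tau$ of $K$. They established the existence of an optimal stationary policy and bounded the loss of its rolling-horizon approximation. The basic instance has unit cost per stage. This is the \emph{discounted stochastic shortest path problem}, and it amounts to maximizing $\EE[\alpha^\tau]$. The same objective arises in reinforcement learning when the only reward is paid on reaching a goal.

Three questions decide whether this design does its job, and \cite{CCCL} leaves them open. Does the optimal policy reach $K$ at all? This is taken as a hypothesis in~\cite[\S6]{CCCL}. Does it nearly minimize $\EE[\tau]$ when $\alpha$ is close to $1$, as hoped in~\cite[Remark~3.2]{CCCL}? Is the system that switches between the two controllers stable~\cite[\S9]{CCCL}? The difficulty is that $\alpha^\tau$ is convex in $\tau$, so discounting makes the controller risk-seeking~\cite{KL}. However close $\alpha$ is to $1$, there are typically states from which recovery takes much longer than $1/(1-\alpha)$ steps. There the main contribution to $\EE[\alpha^\tau]$ can come from exponentially unlikely noise sequences that happen to help. The optimal policy is tuned to those sequences, and its optimality says little about what it does under typical noise.

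The results we know of do not cover these states. For finite models, a policy that is optimal for $\alpha$ near $1$ remains optimal as $\alpha\to1$~\cite{Bl}, but the argument uses the finiteness of the set of stationary policies. Postoyan, Bu\c{s}oniu, Ne\v{s}i\'c and Daafouz~\cite{PBND} proved semiglobal practical stability of deterministic discounted optimal control. Global exponential stability, which they obtain under further conditions, is impossible with bounded controls and an eigenvalue on the unit circle. The closest work is that of Moldenhauer, Ne\v{s}i\'c, Granzotto, Postoyan and Teel~\cite{MNGPT}, who treat nonlinear stochastic systems under cost-controllability and detectability hypotheses. They prove \emph{semiglobal practical recurrence}, in which the discount factor is chosen after a bounded set of initial states and a positive failure probability have been fixed. Hansson and Wahlberg~\cite{HW} obtain multiplicative bounds on hitting times for policies that are greedy for an approximation of a bounded undiscounted value function. In our problem that function is typically unbounded, whereas its discounted approximation is bounded.

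In this article we answer the three questions for the unit cost and for linear systems with bounded controls and unbounded noise, the systems that motivated~\cite{CCCL}. Under Assumption~\ref{a:key} on the noise and the target, we show that whenever the undiscounted problem has a finite value at every state, each optimal stationary policy $f$ for a discount factor $\alpha$ near $1$ satisfies
\[
\EE^f_x[\tau]\le\bigl(1+C(1-\alpha)^{1/(2\nu-1)}\bigr)\inf_\pi\EE^\pi_x[\tau]\qquad\text{for all }x\in\R^d.
\]
Here $\nu$ is the size of the largest Jordan block on the unit circle, or $1$ if there is none. Thus one discount factor gives almost sure recovery, in nearly minimal time, from all initial states. The control bound may be arbitrarily small compared with the noise. The restriction on $\alpha$ cannot be removed: for a triple integrator the optimal policy recovers when $\alpha$ is near $1$, and escapes to infinity with positive probability when $\alpha$ is near $0$.

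The main step is a Harnack inequality for $h(x)=\sup_\pi\EE_x^\pi[\alpha^\tau]$. It says that $\log h$ varies by $o(\sqrt{1-\alpha})$ over unit distances, uniformly in space, and this makes $1/h$ a Lyapunov function under the true law of the noise. We use coupling by change of measure, a technique due to Arnaudon, Thalmaier and Wang~\cite{ATW}, together with null controllability with vanishing energy, whose link to harmonic functions was found by Priola and Zabczyk~\cite{PZ}. To make the resulting estimate small enough, we combine these tools with a bound, valid for all policies, on how much time favorable noise can save.

The article is organized as follows. The model is set up in~\S\ref{s:prelims}, and the main result, Theorem~\ref{t:main}, is stated and proved in~\S\ref{s:main}. Stability of the switched system is treated in~\S\ref{s:stab}, and a rolling-horizon implementation in~\S\ref{s:rh}. In~\S\ref{s:appl} we use chains of integrators to show in what sense Theorem~\ref{t:main} is sharp. Open questions are collected in~\S\ref{s:concl}.

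\section{Preliminaries}
\label{s:prelims}

We write $\abs{\cdot}$ for the Euclidean norm, $a\wedge b\Let\min\{a,b\}$ and $a^+\Let\max\{a,0\}$. Consider the system
\begin{equation}
\label{e:sys}
x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad x_0=x\in\R^d,\quad u_t\in U,
\end{equation}
a target $K\subseteq\R^d$, and $\tau\Let\inf\{t\ge0\mid x_t\in K\}$.

\begin{assumption}
\label{a:key}
We require that
\begin{enumerate}[label=(\roman*),leftmargin=*,widest=iii]
\item $U$ is compact and contains a neighborhood of $0$, and $K$ is compact with positive Lebesgue measure;
\item the pair $(A,G)$ is controllable;
\item the $w_t$ are i.i.d.\ with mean zero, and $\EE[e^{\kappa\abs{w_0}}]<\infty$ for some $\kappa>0$;
\item $w_0$ has a density $p>0$, and there is $M$ such that for all vectors $\delta$ and all $s\ge1$
\begin{equation}
\label{e:renyi}
\int p(w-\delta)^s\,p(w)^{1-s}\,\mathrm dw\le\exp\bigl(Ms(s-1)\abs\delta^2\bigr).
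\end{equation}
\end{enumerate}
\end{assumption}

\begin{remark}
Replacing $(s,\delta)$ by $(1-s,-\delta)$ shows that~\eqref{e:renyi} also holds for $s\le0$. It is a bound on R\'enyi divergences of the kind used in~\cite{BuS}. Nondegenerate Gaussian densities satisfy it by direct computation. So does every density with $\log p$ Lipschitz, such as the Laplace density: as a function of $s$, the logarithm of the integral vanishes at $0$ and $1$ and has second derivative at most $\mathrm{Lip}(\log p)^2\abs\delta^2$. Since $(a,b)\mapsto a^sb^{1-s}$ is convex, \eqref{e:renyi} is preserved when an independent vector is added to $w_0$. Hence (iii) and (iv) hold for any centered noise with an exponential moment and an independent nondegenerate Gaussian component, however small.
\end{remark}

A \emph{policy} $\pi$ chooses $u_t\in U$ as a measurable function of $x_0,w_0,\dots,w_{t-1}$, and possibly of an independent randomization. We identify a Borel map $f:\R^d\to U$ with the stationary policy $u_t=f(x_t)$. For $\alpha\in\,]0,1[$ put
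\[
\Vs(x)\Let\inf_\pi\EE_x^\pi[\tau],\qquad h(x)\Let\sup_\pi\EE_x^\pi[\alpha^\tau],\qquad L_\alpha(x)\Let\frac{\log h(x)}{\log\alpha},
\]
where $\alpha^\infty=0$. Under zero controls $x_d$ has an almost everywhere positive density, so $h>0$. The value function of~\cite{CCCL} for the unit cost is
\[
V^\star(x)=\inf_\pi\EE_x^\pi\Biggl[\sum_{i=0}^{\tau-1}\alpha^i\Biggr]=\frac{1-\alpha^{L_\alpha(x)}}{1-\alpha}.
\]
Thus $L_\alpha(x)$ is the recovery time that the discounted problem predicts. Jensen's inequality shows that the prediction is optimistic:
\begin{equation}
\label{e:jensen}
L_\alpha\le\Vs.
\end{equation}

We recall some standard facts about semicontinuous models~\cite{BS}. The operator
\[
\mathcal Tg(x)\Let\max\Bigl\{\indic K(x),\ \alpha\max_{u\in U}\EE\bigl[g(Ax+Bu+Gw_0)\bigr]\Bigr\}
\]
is a contraction, for the supremum norm, on the upper semicontinuous functions $g:\R^d\to[0,1]$. Its fixed point is $h$, and the inner maximum is attained by a Borel selector. A stationary policy $f$ is \emph{$\alpha$-discount optimal}, i.e., attains $h(x)$ for all $x$, if and only if
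\begin{equation}
\label{e:bellman}
h(x)=\alpha\,\EE\bigl[h(Ax+Bf(x)+Gw_0)\bigr]\qquad\text{for all }x\notin K.
\end{equation}
Moreover, $h=\mathcal Th$ implies that $\alpha^th(x_t)$ is a supermartingale under every policy.

\section{Expected Recovery Time of the Discount-optimal Policy}
\label{s:main}

Let $\nu$ be the size of the largest Jordan block of $A$ for an eigenvalue of modulus one, with $\nu\Let1$ if there is no such eigenvalue. Put
\[
\lambda\Let\log(1/\alpha),\qquad\eps\Let\lambda^{1/(2\nu-1)},
\]
and note that $\lambda/(1-\alpha)\to1$ as $\alpha\to1$.

\begin{theorem}
\label{t:main}
Suppose that Assumption~{\rm\ref{a:key}} holds.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=ii]
\item $\Vs$ is finite everywhere if and only if $(A,B)$ is stabilizable and the spectral radius of $A$ is at most one.
\item In that case there exist $\alpha_0<1$ and $C_0$ such that, for every $\alpha\in[\alpha_0,1[$, every $\alpha$-discount optimal $f$, every $x\in\R^d$ and every $t\ge0$,
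\begin{gather}
\label{e:main}
L_\alpha(x)\le\Vs(x)\le\EE^f_x[\tau]\le(1+C_0\eps)L_\alpha(x),\\
\label{e:tail}
\PP^f_x\bigl(\tau\ge(1+C_0\eps)L_\alpha(x)+t\bigr)\le\alpha^{t/2}.
\end{gather}
\end{enumerate}
\end{theorem}

The condition in (i) is the one that characterizes stabilizability by bounded controls in the absence of noise~\cite{YSS}. The substance of the theorem is (ii). Proposition~\ref{p:sharp} will show that the exponent $1/(2\nu-1)$ in~\eqref{e:main} cannot be improved for any $\nu$.

\begin{remark}
The exponential moment in Assumption~\ref{a:key} is needed for~\eqref{e:main}. Take $A=B=G=1$, $U=K=[-1,1]$ and any centered noise. Wald's identity gives $\Vs(x)\ge\abs x-1$, while $h(x)\ge\alpha\PP(\abs{x+w_0}\le1)$. Hence a bound $\Vs\le CL_\alpha$ for even one $\alpha$ forces $w_0$ to have exponential tails.
\end{remark}

\subsection*{Proof of Theorem~\ref{t:main}}
In the lemmas below Assumption~\ref{a:key} holds, $(A,B)$ is stabilizable, and $A$ has spectral radius at most one. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $A,B,G,U,K,p$, and never on $\alpha$, the state or the policy.

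\begin{prgr}
\emph{The noise-free recovery time.} Choose coordinates $x=(x^c,x^s)$ in which $A=\operatorname{diag}(A_c,A_s)$, the eigenvalues of $A_c$ have modulus one, and $\norm{A_s}\le\varrho$ for some $\varrho\in\,]0,1[$. Either block may be absent. Splitting $B$ and $G$ accordingly, both $(A_c,B_c)$ and $(A_c,G_c)$ are controllable. Let $T_c(z)$ be the least number of steps in which controls from $U$ can steer $z_{t+1}=A_cz_t+B_cu_t$ from $z$ to $0$, and let $T_s(z)\Let\min\{n\ge0\mid\abs{A_s^nz}\le1\}$. Put
\[
T(x)\Let\max\{1,T_c(x^c),T_s(x^s)\},\qquad\sigma(x)\Let T(x)^{1-1/(2\nu)}.
\]
For $n\ge n_0\Let4d$ define a norm on the first block by
\[
\abs z_n\Let\min\Biggl\{\max_{t<n}\abs{v_t}\ \Bigg|\ z=\sum_{t=0}^{n-1}A_c^{-t-1}B_cv_t\Biggr\}.
\]
If the closed ball of radius $\abs z_n$ about $0$ lies in $U$, then $T_c(z)\le n$.
\end{prgr}

\begin{lemma}
\label{l:det}
For $n\ge n_0$,
\begin{align}
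\label{e:gauge}
\abs{A_c^kz}_n&\le Cn^{-1}(1+\abs k/n)^{\nu-1}\abs z&&(k\in\mathbb Z),\\
\label{e:Tc}
T_c(A_c^kz)&\le C\bigl(1+n\abs z_n^{1/\nu}+n\abs z_n\bigr)&&(0\le k\le n).
\end{align}
Moreover, $T$ is finite, and for all $x,z\in\R^d$
\begin{equation}
\label{e:holder}
T(x+z)\le T(x)+C\bigl(1+T(x)^{1-1/\nu}\abs z^{1/\nu}+\abs z\bigr).
\end{equation}
In particular, $T(x+z)\le C(T(x)+\abs z)$ and $T(z)\le C(1+\abs z)$.
\end{lemma}

\begin{proof}
Let $m\Let\lfloor(n-d)/\nu\rfloor\ge n/(2\nu)$, and let $P_\zeta$ be the spectral projection of $A_c$ for the eigenvalue $\zeta$. The map $t\mapsto\zeta^{-t}A_c^tP_\zeta$ is a polynomial on $\mathbb Z$ of degree less than $\nu$. For $0\le j<m$ we interpolate it at the nodes $-j-im$, $0\le i<\nu$, with Lagrange polynomials $l_{ij}$. Summing over $\zeta$ gives
\[
A_c^k=\sum_{i<\nu}l_{ij}(k)\,A_c^{-j-im}\sum_\zeta\zeta^{k+j+im}P_\zeta,\qquad\abs{l_{ij}(k)}\le C(1+\abs k/m)^{\nu-1}.
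\]
The inner sums are real and bounded. Averaging over $j$ yields $A_c^kz=\sum_{t<\nu m}A_c^{-t}z_t$, where each $\abs{z_t}$ is bounded by the right-hand side of~\eqref{e:gauge}. By controllability, $z_t=\sum_{i<d}A_c^{-i-1}B_cv_{t,i}$ with $\abs{v_{t,i}}\le C\abs{z_t}$. Collecting terms proves~\eqref{e:gauge}. The inputs so constructed can be taken linear in $z$.

For $0\le k\le n$ the vector $A_c^kz$ is a sum of $n$ terms $A_c^{k-t-1}B_cv_t$, with $\abs{k-t-1}\le n$ and $\abs{v_t}\le\abs z_n$. So~\eqref{e:gauge} gives, for every $n'\ge n_0$,
\[
\abs{A_c^kz}_{n'}\le C\bigl(n/n'+(n/n')^\nu\bigr)\abs z_n.
\]
This is below the radius of a ball contained in $U$ once $n'\ge Cn(\abs z_n^{1/\nu}+\abs z_n)$. We obtain~\eqref{e:Tc} and the finiteness of $T$.

Finally let $n\Let\max\{T(x),n_0\}$. Controls that steer $x^c$ to $0$ in $n$ steps steer $x^c+z^c$ to $A_c^nz^c$. Hence $T_c(x^c+z^c)\le n+T_c(A_c^nz^c)$, and we apply~\eqref{e:Tc} with $\abs{z^c}_n\le C\abs z/n$. Also $\abs{A_s^{n+j}(x^s+z^s)}\le\varrho^j(1+\abs z)$, so $T_s(x^s+z^s)\le n+C(1+\abs z)$. This proves~\eqref{e:holder}.
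\end{proof}

The next lemma says that noise changes the recovery time by an amount of order at most $\sigma$.

\begin{lemma}
\label{l:conc}
Let $x\in\R^d$, $T=T(x)$ and $\sigma=\sigma(x)$. Then
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=ii]
\item $\PP_x^\pi(\tau\le T-j)\le C\exp\bigl(-c(j/\sigma)^{2\nu}\bigr)$ for every policy $\pi$ and every $j\ge0$;
\item $\abs{\Vs(x)-T}\le C\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_t\Let\sum_{i<t}A_c^{-i-1}G_cw_i$, and $a_n\Let\max_{t\le n}\abs{Z_t}_n$ for $n\ge n_0$. Let $\varphi$ be a linear functional with $\abs{\varphi(\cdot)}\le\abs\cdot_n$. By~\eqref{e:gauge}, $\varphi(Z_n)$ is a sum of independent centered terms bounded by $C\abs{w_i}/n$. Hence $\EE[e^{s\varphi(Z_n)}]\le e^{Cs^2/n}$ for $\abs s\le cn$. By Auerbach's lemma, $\abs\cdot_n$ is bounded by the sum of the moduli of at most $d$ such functionals. Doob's inequality therefore gives
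\begin{equation}
\label{e:bern}
\PP(a_n\ge a)\le C\exp\bigl(-cn(a^2\wedge a)\bigr),\qquad\text{and so}\quad\EE[a_n^2]\le C/n.
\end{equation}
For the second block we have, under every policy,
\begin{equation}
\label{e:stable}
\abs{x_t^s-A_s^tx^s}\le\chi_t\Let C\Bigl(1+\sum_{i<t}\varrho^{t-1-i}\abs{w_i}\Bigr),\qquad\sup_t\EE[e^{c\chi_t}]\le C,
\end{equation}
where the last bound follows from Jensen's inequality.

(i) We may assume $j_0\sigma\le j\le T$ for a large constant $j_0$, since otherwise the claim is trivial. Then $T\ge n_0$, and $T$ equals $T_c(x^c)$ or $T_s(x^s)$.

Suppose that $T=T_c(x^c)$ and $\tau\le T-j$. Without noise, the controls actually applied would have led from $x^c$ to $A_c^\tau z$, where $z\Let A_c^{-\tau}x^c_\tau-Z_\tau$. Thus $j\le T-\tau\le T_c(A_c^\tau z)$, and~\eqref{e:Tc} forces $\abs z_T\ge c(j/T)^\nu$. On the other hand, $\abs z_T\le C/T+a_T$ by~\eqref{e:gauge}, because $K$ is bounded. Since $(j/T)^\nu\ge j_0T^{-1/2}$, we get $a_T\ge c(j/T)^\nu$ if $j_0$ is large. The claim follows from~\eqref{e:bern} and the identity $T(j/T)^{2\nu}=(j/\sigma)^{2\nu}$.

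Suppose that $T=T_s(x^s)$. Then $\abs{A_s^tx^s}>\varrho^{-(T-1-t)}$ for $t<T$, so $x_t\in K$ implies $\chi_t\ge T-t-C$. Summing over $t\le T-j$ and using~\eqref{e:stable} bounds the probability by $Ce^{-cj}$. This suffices, since $j\ge(j/\sigma)^{2\nu}$ for $j\le T$.

(ii) The bound $\Vs(x)\ge T-C\sigma$ follows from (i). For the other bound we use a policy that works in rounds. Fix an integer $T_0\ge n_0$. A round that starts at $y$ lasts $n\Let\max\{T(y),T_0\}$ steps. It applies an open-loop sequence, selected in a Borel way, that would steer $y^c$ to $0$ without noise. Its final state $y'$ satisfies $(y')^c=A_c^nZ_n$ and $\abs{(y')^s}\le1+\chi_n$. By \eqref{e:Tc}, \eqref{e:bern} and~\eqref{e:stable},
\[
\EE[T(y')]\le C_1n^{1-1/(2\nu)},
\]
with $C_1$ independent of $T_0$. Choose $T_0$ so that this is at most $n/2$ for all $n\ge T_0$.

If $T(y)\le T_0$, then $y'$ is the sum of a point in a fixed compact set and the vector $\sum_{i<T_0}A^{T_0-1-i}Gw_i$. The latter has an almost everywhere positive density. The probability that its translate lies in $K$ is a positive continuous function of the translation, so $\PP(y'\in K)\ge p_0$ for some constant $p_0>0$.

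Let $\Phi\Let(2T(\cdot)+2T_0/p_0)\indic{\R^d\setminus K}$. Whether or not $T(y)\le T_0$, we have $n+\EE[\Phi(y')]\le\Phi(y)$ for $y\notin K$. Summing over rounds shows that the expected hitting time from $y$ is at most $\Phi(y)$. Using this bound only after the first round gives $\Vs(x)\le T+C\sigma$.
\end{proof}

We now compare neighboring initial states by absorbing their difference into the noise.

\begin{lemma}
\label{l:shift}
For $n\ge5d$ there are linear maps $z\mapsto\delta_t$, $t<n$, with $\sum_t\abs{\delta_t}^2\le C\abs z^2/n$ and $C$ depending only on $(A,G)$, that have the following property. For every non-randomized policy $\pi$ from $x$ there is a policy $\pi'$ from $x+z$, with the same first control, such that
\[
\EE^{\pi'}_{x+z}[\alpha^\tau]\ge\EE_x^\pi\bigl[\alpha^\tau\indic{\{\tau\ge n\}}\Lambda\bigr],\qquad\Lambda\Let\prod_{t<n}\frac{p(w_t-\delta_t)}{p(w_t)}.
\]
\end{lemma}

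\begin{proof}
We first find $\delta_t$ with $\abs{\delta_t}\le C\abs z/n$ and
\begin{equation}
\label{e:merge}
A^nz=\sum_{t<n}A^{n-1-t}G\delta_t.
\end{equation}
Apply~\eqref{e:gauge} with $G_c$ in place of $B_c$, with $k=0$ and with horizon $n-d$. This gives $\delta_0,\dots,\delta_{n-d-1}$ that account for the first block of~\eqref{e:merge}. The remaining error lies in the second block and has norm at most $\varrho^n\abs z+C\abs z/n\le C\abs z/n$. Since $(A,G)$ is controllable, the last $d$ inputs remove it.

Put $\delta_t\Let0$ for $t\ge n$. The policy $\pi'$ simulates~\eqref{e:sys} from $x$ under $\pi$ with the noise $w_t+\delta_t$, and applies the resulting controls to the real system. By~\eqref{e:merge} the real and simulated states agree from time $n$ on. If the simulated hitting time is at least $n$, the real one is therefore no larger. Finally, the law of the simulated noise has density $\Lambda$ with respect to that of the true noise.
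\end{proof}

The following Harnack inequality is the central estimate. Put
\[
\ell\Let-\log h=\lambda L_\alpha,\qquad\theta\Let\eps^\nu,\qquad\text{so that}\quad\theta^2=\lambda\eps,\quad\lambda=\theta^{2-1/\nu}.
\]
For $\lambda\le1$ we have $\theta^2\le\lambda\le\theta\le1$.

\begin{lemma}
\label{l:harnack}
There is $\lambda_0\in\,]0,1]$ such that for $\lambda\le\lambda_0$ and all $x,z\in\R^d$
\[
\abs{\ell(x+z)-\ell(x)}\le C\theta(1+\abs z).
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to bound $\ell(x+z)-\ell(x)$ from above, and we may take $z\ne0$. Probabilities refer to an $\alpha$-discount optimal policy started at $x$. By~\eqref{e:jensen} and Lemma~\ref{l:conc}(ii),
\begin{equation}
\label{e:upper}
0\le\ell(y)\le\lambda\bigl(T(y)+C\sigma(y)\bigr)\le C\lambda T(y)\qquad\text{for all }y.
\end{equation}

Let first $\nu=1$, so that $\theta=\lambda$ and the powers of $A$ are bounded. Run a second system from $x+z$ with the same controls and the same noise. On $\{\tau<\infty\}$ its state at time $\tau$ has norm at most $C(1+\abs z)$. By~\eqref{e:upper} the value of $h$ there is at least $e^{-C\lambda(1+\abs z)}$. Optional stopping of the supermartingale from~\S\ref{s:prelims} gives $h(x+z)\ge h(x)e^{-C\lambda(1+\abs z)}$, as required.

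From now on $\nu\ge2$. Write $T=T(x)$ and $\sigma=\sigma(x)$, and put
\[
\beta\Let\theta\sqrt T,\qquad b\Let\lambda\sigma=\beta^{2-1/\nu},\qquad Y\Let(T-\tau)^+/\sigma.
\]
Lemma~\ref{l:conc}(i) gives $\EE[\exp(cY^{2\nu})]\le C$. Using convexity for $s\le1$ and Young's inequality for $s\ge1$, we get
\begin{equation}
\label{e:mgf}
\log\EE[e^{sY}]\le C\bigl(s+s^{2\nu/(2\nu-1)}\bigr)\qquad(s\ge0).
\end{equation}
Note that $b^{2\nu/(2\nu-1)}=\beta^2$.

\emph{Step 1: states near the target.} If $\lambda T\le\theta$, then \eqref{e:upper} and Lemma~\ref{l:det} give $\ell(x+z)\le C\lambda(T+\abs z)\le C\theta(1+\abs z)$. We may thus assume $T\ge\theta/\lambda\ge\theta^{-1/2}$. In particular, $n\Let\lfloor T/2\rfloor\ge5d$ if $\lambda_0$ is small.

\emph{Step 2: large displacements.} Since $e^{\lambda T}h(x)\le\EE[e^{bY}]$, the bound~\eqref{e:mgf} gives $\ell(x)\ge\lambda T-C(b+\beta^2)$. By \eqref{e:upper} and~\eqref{e:holder},
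\[
\ell(x+z)\le\lambda T+Cb+C\lambda\bigl(1+\abs z+T^{1-1/\nu}\abs z^{1/\nu}\bigr).
\]
Now $b\le\beta+\beta^2$, and $\lambda T^{1-1/\nu}\abs z^{1/\nu}=(\beta^2)^{1-1/\nu}(\theta\abs z)^{1/\nu}\le\beta^2+\theta\abs z$. Therefore
\begin{equation}
\label{e:coarse}
\ell(x+z)-\ell(x)\le C\bigl(\beta+\beta^2+\theta(1+\abs z)\bigr).
\end{equation}
This proves the claim unless $\theta\abs z<\frac14\max\{\beta,\beta^2\}$, which we now assume.

\emph{Step 3: change of measure.} Let $F\Let e^{\lambda(T-\tau)}\indic{\{\tau\ge n\}}$, so that $F\le e^{bY}$. We have $\PP(\tau<n)\le Ce^{-cT}$ by Lemma~\ref{l:conc}(i), and $h(x)\ge e^{-C\lambda T}$ by~\eqref{e:upper}. For small $\lambda_0$ it follows that
\[
\PP(\tau<n)/h(x)\le CT^{-4}\le C\theta^2\le C\lambda\le\tfrac12 .
\]
Consequently, using~\eqref{e:upper} again,
\begin{equation}
\label{e:EF}
\log\EE[F]\ge\lambda T-\ell(x)-C\lambda\ge-Cb.
\end{equation}
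Lemma~\ref{l:shift} gives $\log\EE[F\Lambda]\le\lambda T-\ell(x+z)$. Hence
\begin{equation}
\label{e:reduce}
\ell(x+z)-\ell(x)\le\log\frac{\EE[F]}{\EE[F\Lambda]}+C\theta.
\end{equation}
Also $\EE[\Lambda]=1$. By~\eqref{e:renyi}, with $\Delta\Let C\abs z/\sqrt T$ for a suitable $C$,
\begin{equation}
\label{e:Lambda}
\EE[\Lambda^s]\le\exp\bigl(s(s-1)\Delta^2\bigr)\qquad(s\le0\text{ or }s\ge1).
\end{equation}

\emph{Step 4: the case $\beta\ge1$.} Here $b\le\beta^2$, and $\log\EE[F^2]\le C\beta^2$ by~\eqref{e:mgf}. Let $\eta\Let\theta\abs z/\beta^2\in\,]0,\frac14[$. Apply H\"older's inequality to
\[
F=(F\Lambda)^{1-2\eta}\,(F^2)^\eta\,\bigl(\Lambda^{-(1-2\eta)/\eta}\bigr)^\eta.
\]
In view of~\eqref{e:Lambda}, this gives $\log\EE[F]\le(1-2\eta)\log\EE[F\Lambda]+C\eta\beta^2+\Delta^2/\eta$. Subtracting $2\eta\log\EE[F]$ from both sides and using~\eqref{e:EF}, we find
\[
(1-2\eta)\log\frac{\EE[F]}{\EE[F\Lambda]}\le C\eta\beta^2+\frac{C\abs z^2}{\eta T}=2C\theta\abs z.
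\]
With~\eqref{e:reduce} this proves the claim.

\emph{Step 5: the case $\beta<1$.} Here $\abs z\le\sqrt T$, so $\Delta\le C$. Since $\nu\ge2$, we also have $b\le\beta^{3/2}\le1$. Convexity gives $(F-1)^+\le be^Y$. Together with~\eqref{e:EF} this yields
\[
\EE[(1-F)^+]=1-\EE[F]+\EE[(F-1)^+]\le Cb.
\]
As $(1-F)^+\le1$, we conclude that $\norm{F-1}_{L^{3/2}}\le Cb^{2/3}\le C\beta$.

Next, \eqref{e:Lambda} with $s=\pm(1+1/\Delta)$ gives $\EE[\exp(\abs{\log\Lambda}/\Delta)]\le C$, and with $s=6$ it gives $\norm\Lambda_{L^6}\le C$. Since $\abs{\Lambda-1}\le(1+\Lambda)\abs{\log\Lambda}$, we get $\norm{\Lambda-1}_{L^3}\le C\Delta$. Therefore
\[
\EE[F]-\EE[F\Lambda]=\EE[(F-1)(1-\Lambda)]\le C\beta\Delta\le C\theta\abs z.
\]
By~\eqref{e:EF}, $\EE[F]\ge c$. If $\theta\abs z$ is below a small constant, the logarithm in~\eqref{e:reduce} is thus at most $C\theta\abs z$. If not, the claim follows from~\eqref{e:coarse}, because $\beta<1$.
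\end{proof}

The last lemma turns the Bellman equation for $h$ into a drift condition for $1/h$. It allows a small error, which will be used in~\S\ref{s:rh}.

\begin{lemma}
\label{l:drift}
There are $\lambda_1>0$ and $C_2$ with the following property. Let $\lambda\le\lambda_1$, $x\in\R^d$, $u\in U$ and $x^+\Let Ax+Bu+Gw_0$. If
\begin{equation}
\label{e:greedy}
\alpha\,\EE[h(x^+)]\ge(1-\lambda^2)h(x),
\end{equation}
then $\EE[1/h(x^+)]\le\alpha^{1-C_2\eps}/h(x)$.
\end{lemma}

\begin{proof}
Let $\tilde x^+\Let Ax+Bu+Gw_1$, an independent copy of $x^+$. The variable $D\Let\ell(x^+)-\ell(\tilde x^+)$ is symmetric, and $\abs D\le C\theta(1+\abs{w_0-w_1})$ by Lemma~\ref{l:harnack}. For small $\theta$, Assumption~\ref{a:key}(iii) gives
\[
\EE[1/h(x^+)]\;\EE[h(x^+)]=\EE[\cosh D]\le1+\EE\bigl[D^2e^{\abs D}\bigr]\le1+C\theta^2.
\]
Since $\lambda^2\le\theta^2$, \eqref{e:greedy} now implies $\EE[1/h(x^+)]\le\alpha e^{C_2\theta^2}/h(x)$. Finally, $e^{\theta^2}=\alpha^{-\eps}$.
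\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{t:main}}]
(i) Sufficiency is Lemma~\ref{l:conc}(ii). For necessity let $\Vs$ be finite, and let $v^*A=\zeta v^*$ with $v\ne0$ and $\abs\zeta\ge1$. Then
\[
\zeta^{-t}v^*x_t=v^*x+\sum_{i<t}\zeta^{-i-1}v^*(Bu_i+Gw_i).
\]
Take a policy with $\EE_x^\pi[\tau]<\infty$ and put $t=\tau$. The left-hand side is bounded by a constant independent of $x$. If $\abs\zeta>1$, so is the expectation of the sum. If $\abs\zeta=1$ and $v^*B=0$, that expectation is zero by optional stopping. In either case $v^*x$ would be a bounded function of $x$, which is absurd. So the spectral radius is at most one, and $(A,B)$ is stabilizable by the Hautus test.

(ii) Choose $\alpha_0$ so that $\lambda\le\lambda_1$ and $C_2\eps\le\frac12$ for $\alpha\ge\alpha_0$. By~\eqref{e:bellman} and Lemma~\ref{l:drift}, the process $\alpha^{-(1-C_2\eps)(t\wedge\tau)}/h(x_{t\wedge\tau})$ is a supermartingale under $f$. Since $h\le1$, monotone convergence gives
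\[
\EE_x^f\bigl[\alpha^{-(1-C_2\eps)\tau}\bigr]\le1/h(x)=\alpha^{-L_\alpha(x)}.
\]
Put $C_0\Let2C_2$, so that $(1-C_2\eps)^{-1}\le1+C_0\eps$. Jensen's inequality yields the last inequality in~\eqref{e:main}, and Markov's inequality yields~\eqref{e:tail}. The other inequalities in~\eqref{e:main} are~\eqref{e:jensen} and the definition of $\Vs$.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} and Lemma~\ref{l:conc}(ii) also give an approximation of the value function $V^\star=(1-\alpha^{L_\alpha})/(1-\alpha)$, as called for in~\cite[\S9]{CCCL}. For $\alpha\ge\alpha_0$ we have $\abs{L_\alpha-T}\le C(\eps T+T^{1-1/(2\nu)})$ on $\R^d$. When $U$ is a polytope, $T_c$ is found by solving linear feasibility problems.
\end{remark}

\section{Stability under Repeated Recovery}
\label{s:stab}

In the scheme of~\cite{CCCL} some other controller, typically a predictive one, acts inside $K$, and the recovery strategy is called at every exit. The next result needs no hypothesis on that controller beyond the control bound.

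\begin{proposition}
\label{p:stab}
Suppose that Assumption~{\rm\ref{a:key}} holds and $\Vs$ is finite. For every $\alpha$ sufficiently close to $1$ there is $c_\alpha>0$ with the following property. If $f$ is $\alpha$-discount optimal and $\pi$ is any policy with $u_t=f(x_t)$ whenever $x_t\notin K$, then
\[
\sup_{t\ge0}\EE_x^\pi\bigl[\exp\bigl(c_\alpha\abs{x_t}^{1/\nu}\bigr)\bigr]<\infty\qquad\text{for all }x\in\R^d.
\]
\end{proposition}

\begin{proof}
If $x_t\in K$, then $\ell(x_{t+1})\le C\lambda(1+\abs{w_t})$ by~\eqref{e:upper}. For small $\lambda$ the conditional mean of $1/h(x_{t+1})$ is then at most $C$. If $x_t\notin K$, it is at most $\sqrt\alpha/h(x_t)$ by Lemma~\ref{l:drift}. Hence
\[
\EE_x^\pi\bigl[e^{\ell(x_t)}\bigr]\le\alpha^{t/2}e^{\ell(x)}+C/(1-\sqrt\alpha).
\]
By \eqref{e:main} and Lemma~\ref{l:conc}(ii), $L_\alpha\ge\Vs/2\ge T/4-C$. Since $\norm{A_c^{-t}}\le Ct^{\nu-1}$ for $t\ge1$, the definition of $T_c$ gives $\abs{y^c}\le CT(y)^\nu$. Thus $\ell(y)\ge c\lambda\abs{y^c}^{1/\nu}-C$, which controls $x_t^c$. The component $x_t^s$ is controlled by~\eqref{e:stable}, and the Cauchy--Schwarz inequality combines the two.
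\end{proof}

In particular, all moments of the state stay bounded. For Lyapunov stable $A$, mean-square boundedness was obtained in~\cite{RCMHL} with a feedback built for that purpose. The case of nontrivial Jordan blocks on the unit circle was posed in~\cite[Remark~7]{CL}. The point of Proposition~\ref{p:stab} is that the discount-optimal recovery strategy is itself stabilizing.

\section{A Rolling Horizon Implementation}
\label{s:rh}

For the unit cost, the value iteration functions of~\cite{CCCL} are $v_N=(1-h_N)/(1-\alpha)$, where
\[
h_N(x)\Let\mathcal T^N1(x)=\sup_\pi\EE_x^\pi[\alpha^{\tau\wedge N}].
\]
The rolling-horizon bound of~\cite[\S7]{CCCL} is an additive error of $\alpha^{N+1}/(1-\alpha)$. At states with $L_\alpha(x)\ge N+1$ every policy meets this bound, so it cannot certify recovery. We therefore let the horizon depend on the state. Given a Borel map $N:\R^d\to\N$, a \emph{rolling-horizon policy} is a Borel map $\widehat f$ such that, for $x\notin K$, the control $\widehat f(x)$ maximizes $\EE[h_{N(x)}(Ax+Bu+Gw_0)]$ over $u\in U$.

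\begin{theorem}
\label{t:rh}
Suppose that Assumption~{\rm\ref{a:key}} holds, $\Vs$ is finite, and $\alpha$ is sufficiently close to $1$. If
\[
N(x)\ge L_\alpha(x)+2\lambda^{-1}\log(1/\lambda)\qquad\text{for all }x\notin K,
\]
then \eqref{e:main}, \eqref{e:tail} and Proposition~{\rm\ref{p:stab}} hold with $\widehat f$ in place of $f$.
\end{theorem}

\begin{proof}
Fix $x\notin K$ and write $N=N(x)$. Since $h\le h_N\le h+\alpha^N$, comparison with an optimal control gives
\[
\alpha\,\EE\bigl[h(Ax+B\widehat f(x)+Gw_0)\bigr]\ge h(x)-\alpha^{N+1}\ge(1-\lambda^2)h(x).
\]
This is~\eqref{e:greedy}, which is the only property of $f$ used in those proofs.
\end{proof}

By \eqref{e:upper}, any horizon $N(x)\ge T(x)+C\sigma(x)+2\lambda^{-1}\log(1/\lambda)$ will do. Far from the target this is asymptotic to the noise-free recovery time. No terminal cost or terminal constraint is needed.

\section{Application to Chains of Integrators}
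\label{s:appl}

In this section $d=\nu$, and $A$ is the Jordan block with ones on the diagonal and the superdiagonal. We take $B=e_\nu$, $G=I$, standard Gaussian noise, and $U=[-\bar u,\bar u]$ with $\bar u>0$. Theorem~\ref{t:main} applies to every compact target of positive measure. We first show that its rate is exact.

\begin{proposition}
\label{p:sharp}
Let $\bar u=1$ and let $K$ be the closed unit ball. For every $\nu\ge1$ and every $\alpha\ge e^{-1}$,
\[
\sup_{x\notin K}\Vs(x)/L_\alpha(x)\ge1+\eps/9.
\]
\end{proposition}

\begin{proof}
Let $x\Let-(1+\theta)\sum_{t<n}A^{-t-1}B$, the state that the inadmissible constant input $1+\theta$ steers to $0$ in $n$ steps. Let $(u_t)_{t<T}$ be admissible and steer $x$ to $0$ without noise, where $T=T(x)$. The coordinates of $t\mapsto A^{-t-1}B$ span the polynomials of degree less than $\nu$. For each such polynomial $P$ we therefore have
\[
\sum_{t<T}P(t)u_t=(1+\theta)\sum_{t<n}P(t).
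\]
The choice $P=1$ shows that $T>n$. The choice $P(t)=(n-t)^{\nu-1}$ then gives $\theta n^\nu/\nu\le(T-n)^\nu$. Since $\theta^{1/\nu}=\eps$ and $\nu^{-1/\nu}\ge\frac23$, Lemma~\ref{l:conc}(ii) implies $\liminf_n\Vs(x)/n\ge1+2\eps/3$.

Under the control $u_t\equiv1$ we have $x_n=\sum_{t<n}A^{n-1-t}(w_t-\theta B)$. This vector is Gaussian, and its mean $\mu$ and covariance $\Gamma$ satisfy $\mu^\top\Gamma^{-1}\mu\le\theta^2n$ and $I\preceq\Gamma\preceq Cn^{2\nu-1}I$. Integrating its density over $K$ gives $\PP(x_n\in K)\ge\exp(-\theta^2n/2-o(n))$. As $h(x)\ge\alpha^n\PP(x_n\in K)$ and $\theta^2=\lambda\eps$, we get $\limsup_nL_\alpha(x)/n\le1+\eps/2$. Finally, $(1+2\eps/3)/(1+\eps/2)\ge1+\eps/9$ for $\eps\le1$.
\end{proof}

Next we show that the discount-optimal policy can fail altogether, even though recovery in finite expected time is possible.

\begin{theorem}
\label{t:fail}
Let $\nu=3$ and let $K$ be compact with positive measure. There is an absolute constant $\gamma_0>0$ such that, if $\bar u^2\le\gamma_0^2\log(1/\alpha)$, then every $\alpha$-discount optimal $f$ satisfies
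\[
\PP_x^f(\tau=\infty)>0\quad\text{for all }x\notin K,\qquad\text{and}\qquad\inf_x\PP_x^f(\tau<\infty)=0.
\]
\end{theorem}

The proof is in the Appendix. For a fixed control bound, Theorems~\ref{t:main} and~\ref{t:fail} show that the optimal policy changes from failure to recovery as $\alpha$ goes from $0$ to $1$. They also show that no $\alpha_0$ serves all systems, since any given $\alpha$ fails once $\bar u$ is small enough. The mechanism is that the controller counts on the noise to do its braking, and pushes almost according to the sign of the position. The resulting instability is related to that of saturated linear feedback for three integrators~\cite{Fu,SY}.

\section{Future Work}
\label{s:concl}

Proposition~\ref{p:sharp} concerns the comparison with $L_\alpha$. We do not know the best exponent for the ratio $\EE_x^f[\tau]/\Vs(x)$ alone. We also do not know whether the two regimes of the triple integrator are separated by a single critical discount factor, or whether failure can occur with Gaussian noise when $\nu\le2$.

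Condition~\eqref{e:renyi} excludes noise of bounded support, for which a different coupling would be required. Costs other than the unit cost, and nonlinear dynamics, are not covered here.

\appendix
\section{Proof of Theorem~\ref{t:fail}}

Put $\gamma\Let\bar u/\sqrt\lambda$ and assume $\gamma\le1$. In this appendix $C$ and the $c_i$ are absolute constants. We write $x^{(i)}$ for the coordinates of a state, and $D_S\Let\operatorname{diag}(S^3,S^2,S)$. Terms $o(1)$ refer to $S\to\infty$ with $\alpha,\bar u,K$ fixed, and are uniform in the other variables.

Let $q(y)\Let\alpha\EE[h(Ay+w_0)]$. For $y\notin K$ this is the maximum of $\EE_y^\pi[\alpha^\tau]$ over policies with $u_0=0$. With $v\Let A^{-1}B=(1,-1,1)^\top$, the control $f(x)$ maximizes $q(x+uv)$ over $u\in U$, for every $x\notin K$.

\emph{Step 1: the size of $q$.} Let $\norm y_n^2$ be the minimum of $\sum_t\abs{\delta_t}^2$ subject to $y=\sum_{t<n}A^{-t-1}\delta_t$. It is nonincreasing in $n$, and equals $y^\top W_n^{-1}y$, where $W_n\Let\sum_{t<n}A^{-t-1}(A^{-t-1})^\top$. For the process started at $y$,
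\[
A^{-n}x_n=y+\sum_{t<n}A^{-t-1}Bu_t+\sum_{t<n}A^{-t-1}w_t.
\]
In the norm $\norm\cdot_n$ the left-hand side is at most $\abs{x_n}$, the first sum is at most $\bar u\sqrt n$, and the second sum is distributed as $\abs{w_0}$. Let $r_K\Let\max_K\abs\cdot$. Then
\begin{equation}
\label{e:gup}
\PP_y^\pi(x_n\in K)\le\PP\bigl(\abs{w_0}\ge\norm y_n-\bar u\sqrt n-r_K\bigr)
\end{equation}
for every policy. Under zero controls, the formula for the Gaussian density gives
\begin{equation}
\label{e:glow}
\PP_y(x_n\in K)\ge\operatorname{vol}(K)\det(2\pi W_n)^{-1/2}\exp\bigl(-\tfrac12(\norm y_n+r_K)^2\bigr),
\end{equation}
and $\det W_n$ grows polynomially.

By convergence of Riemann sums, $SD_S^{-1}W_{\lfloor sS\rfloor}D_S^{-1}$ tends to the Gram matrix of $(t^2/2,-t,1)$ in $L^2[0,s]$. Let $y=\sqrt\lambda D_S\xi$ with $\abs{\xi-e_1}\le\frac12$. Inverting that matrix, we find that $\norm y^2_{\lfloor sS\rfloor}/(\lambda S)$ converges, locally uniformly in $s>0$, to
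\[
\mathcal E(s,\xi)\Let\frac{720\xi_1^2}{s^5}+\frac{720\xi_1\xi_2}{s^4}+\frac{192\xi_2^2+120\xi_1\xi_3}{s^3}+\frac{72\xi_2\xi_3}{s^2}+\frac{9\xi_3^2}{s}.
\]
Put $J(\xi)\Let\min_{s>0}\{s+\frac12\mathcal E(s,\xi)\}$. Taking $s=4$ shows that $J\le8$ on the ball $\abs{\xi-e_1}\le\frac12$. By positive definiteness and scaling, $\mathcal E(s,\xi)\ge\xi_1^2/(Cs^5)$. So there is an absolute $s_0\in\,]0,1[$ with $\mathcal E\ge36$ on this ball for $s\le s_0$. The minimum defining $J$ is then attained in $[s_0,8]$, and $J$ is continuous.

By~\eqref{e:gup} and the monotonicity of $\norm y_n$, every policy has $\PP_y^\pi(\tau\le s_0S)\le e^{-9\lambda S}$ for large $S$. Times beyond $9S$ contribute at most $e^{-9\lambda S}$ to $\EE[\alpha^\tau]$. For $n=sS$ with $s\in[s_0,9]$ we use~\eqref{e:gup} and the inequality $((\sqrt{\mathcal E}-\gamma\sqrt s)^+)^2\ge\mathcal E-C\gamma$. Summing over $n$, and using~\eqref{e:glow} for the opposite bound, we obtain
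\begin{equation}
\label{e:ldp}
J(\xi)-C\gamma-o(1)\le-\frac{\log q(y)}{\lambda S}\le J(\xi)+o(1),\qquad\frac{\PP_y^\pi(\tau\le s_0S)}{q(y)}=o(1).
\end{equation}
The term $120\xi_1\xi_3/s^3$ shows that
\begin{equation}
\label{e:slope}
J(e_1+ae_3)\ge J(e_1)+c_1a\qquad\bigl(0\le a\le\tfrac12\bigr),\qquad c_1\Let60/8^3.
\end{equation}

\emph{Step 2: the optimal control.} Let $x=\sqrt\lambda D_S\xi$ with $\abs{\xi-e_1}\le\frac18$, and let $y\Let x+f(x)v$. Apply Lemma~\ref{l:shift} with $n=\lfloor s_0S\rfloor$ and $z=rv$ to a policy attaining $q(y)$. Here
\[
\log\Lambda=\sum_{t<n}\bigl(\langle\delta_t,w_t\rangle-\tfrac12\abs{\delta_t}^2\bigr),
\]
and $\delta_t$ is linear in $r$. Use Jensen's inequality under the probability measure with density proportional to $\alpha^\tau\indic{\{\tau\ge n\}}$. By~\eqref{e:ldp} the normalizing constant is $(1-o(1))q(y)$. We obtain a number $m$, independent of $r$, and an absolute constant $C'$ such that
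\begin{equation}
\label{e:support}
\log q(y+rv)-\log q(y)\ge mr-C'r^2/S-o(1)\qquad\text{whenever }y+rv\notin K.
\end{equation}

Fix $a\in\,]0,\frac14]$ with $C'a\le c_1/4$. By~\eqref{e:slope} and continuity there is an absolute $c_2\in\,]0,\frac18]$ such that $J(\xi+ae_3)-J(\xi)\ge3c_1a/4$ for $\abs{\xi-e_1}\le c_2$. Consider such $\xi$, and let $\gamma$ be so small that $C\gamma\le c_1a/4$ in~\eqref{e:ldp}.

First take $r=a\sqrt\lambda S$. The rescaled coordinates of $y$ and $y+rv$ are $\xi+o(1)$ and $\xi+ae_3+o(1)$. By~\eqref{e:ldp}, the left-hand side of~\eqref{e:support} is at most $-\lambda S(c_1a/2-o(1))$. Hence $m\le-c_1\sqrt\lambda/4+o(1)$. Next take $r=-(f(x)+\bar u)\in[-2\bar u,0]$. The left-hand side of~\eqref{e:support} is now nonpositive, by optimality of $f(x)$. So $mr\le o(1)$, and therefore $f(x)=-\bar u+o(1)$. The same argument gives $f(x)=\bar u+o(1)$ when $\abs{\xi+e_1}\le c_2$.

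Now rescale by putting $z\Let x/\bar u$, $g(z)\Let f(x)/\bar u$, and
\[
\rho(z)\Let\max\bigl\{\abs{z^{(1)}}^{1/3},\abs{z^{(2)}}^{1/2},\abs{z^{(3)}}\bigr\}.
\]
Suppose that $\abs{z^{(1)}}\ge\eta'\rho(z)^3>0$, and choose $S^3=\gamma\abs{z^{(1)}}$. Then $\abs{\xi_1}=1$, $\abs{\xi_2}\le\gamma^{1/3}(\eta')^{-2/3}$ and $\abs{\xi_3}\le\gamma^{2/3}(\eta')^{-1/3}$. Thus for each $\eta'>0$, if $\gamma$ is below a threshold that depends only on $\eta'$,
\begin{equation}
\label{e:relay}
g(z)+\sgn z^{(1)}\to0\qquad\text{as }\rho(z)\to\infty\text{ with }\abs{z^{(1)}}\ge\eta'\rho(z)^3.
\end{equation}

\emph{Step 3: an increasing quantity.} Let $H(z)\Let\abs{z^{(1)}}+z^{(2)}z^{(3)}$, so that $\abs H\le2\rho^3$ and $H(D_Rz)=R^3H(z)$. Let $\mathcal S$ be the set of Lipschitz paths $\zeta:[0,1]\to\R^3$ with $\rho(\zeta(0))=1$ that satisfy, almost everywhere,
\[
\dot\zeta_1=\zeta_2,\qquad\dot\zeta_2=\zeta_3,\qquad\abs{\dot\zeta_3}\le1,\qquad\dot\zeta_3=-\sgn\zeta_1\ \text{ on }\{\zeta_1\ne0\}.
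\]
This set is compact in the uniform norm. For $\zeta\in\mathcal S$ we have $\zeta_2=0$ almost everywhere on $\{\zeta_1=0\}$, and hence $\frac{\mathrm d}{\mathrm ds}H(\zeta)=\zeta_3^2$ almost everywhere. If $\zeta_3\equiv0$, then $\zeta_1\equiv0$ and so $\zeta\equiv0$, which is excluded. By compactness there is $c_3\in\,]0,1]$ such that $H(\zeta(1))\ge H(\zeta(0))+2c_3$ on $\mathcal S$.

Let $\eta\in\,]0,1]$, $\rho(z_0)=R\ge1/\eta$ and $n\Let\lfloor R\rfloor$. Consider a sequence $z_{t+1}=Az_t+Bg_t+\omega_t$, $t<n$, with $\abs{g_t}\le1$ and
\begin{equation}
\label{e:good}
\max_{t\le n}\Bigl\lvert\sum_{i<t}\omega_i\Bigr\rvert\le\eta R.
\end{equation}
Summing the three coordinates in turn gives $\rho(z_t)\le3R$ for $t\le n$. We claim that there is an absolute $\eta$ for which the condition
\begin{equation}
\label{e:near}
\abs{g_t+\sgn z_t^{(1)}}\le\eta\qquad\text{whenever }\abs{z_t^{(1)}}\ge\eta R^3
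\end{equation}
implies
\begin{equation}
\label{e:block}
\min_{t\le n}H(z_t)\ge H(z_0)-\frac{c_3}{54}R^3,\qquad H(z_n)\ge H(z_0)+c_3R^3.
\end{equation}
Otherwise there are counterexamples with $\eta\to0$. The paths $s\mapsto D_R^{-1}z_{\lfloor sR\rfloor}$ are bounded, and their increments are at most $C(\abs{s-s'}+\eta)$. A subsequence therefore converges uniformly. By the recursion, \eqref{e:good} and~\eqref{e:near}, its limit lies in $\mathcal S$. Along the limit $H$ is nondecreasing and gains at least $2c_3$, which contradicts the failure of~\eqref{e:block}.

\emph{Step 4: escape.} Fix this $\eta$, and choose $\gamma_0$ so that~\eqref{e:relay} holds with $\eta'=\eta/27$ for $\gamma\le\gamma_0$. Run the closed loop, with $z_t=x_t/\bar u$ and $\omega_t=w_t/\bar u$, in consecutive blocks. A block that starts at a point with $\rho=R$ has length $\lfloor R\rfloor$. Call it \emph{good} if~\eqref{e:good} holds. By Kolmogorov's inequality, the conditional probability that it is not good is at most $3/(\bar u^2\eta^2R)$. In a good block $\rho(z_t)\le3R$, so for large $R$ the property~\eqref{e:relay} gives~\eqref{e:near}, and hence~\eqref{e:block}.

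Let $\mathcal C\Let\{z\mid H(z)\ge c_3\rho(z)^3/27\}$, and consider a good block that starts at $z\in\mathcal C$ with $H(z)$ large. By~\eqref{e:block}, $H\ge H(z)/2$ throughout the block. The block therefore avoids $K/\bar u$, on which $H$ is bounded. Its final state $z'$ satisfies
\[
H(z')\ge c_3R^3\ge c_3\rho(z')^3/27\qquad\text{and}\qquad H(z')\ge(1+c_3/2)H(z).
\]
In particular, $z'\in\mathcal C$. As long as all blocks are good, $H$ thus grows geometrically, and $R\ge(H/2)^{1/3}$ at the start of each block. Summing the probabilities of a first block that is not good, we get
\[
\PP^f_{\bar uz}(\tau<\infty)\le C\bar u^{-2}H(z)^{-1/3}\qquad\text{for }z\in\mathcal C\text{ with }H(z)\text{ large}.
\]
This proves the second assertion. The set of $z\in\mathcal C$ at which $H$ exceeds any given level has nonempty interior. From any $x\notin K$ the first Gaussian step enters it with positive probability, which proves the first assertion.\qed

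\begin{thebibliography}{99}

\bibitem{ATW} M.~Arnaudon, A.~Thalmaier and F.-Y.~Wang, \emph{Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below}, Bull. Sci. Math. 130 (2006), 223--233.

\bibitem{BS} D.~P.~Bertsekas and S.~E.~Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}, Academic Press, 1978.

\bibitem{Bl} D.~Blackwell, \emph{Discrete dynamic programming}, Ann. Math. Statist. 33 (1962), 719--726.

\bibitem{BuS} M.~Bun and T.~Steinke, \emph{Concentrated differential privacy: simplifications, extensions, and lower bounds}, Theory of Cryptography Conference, 2016.

\bibitem{CCCL} D.~Chatterjee, E.~Cinquemani, G.~Chaloulos and J.~Lygeros, \emph{Stochastic control up to a hitting time: optimality and rolling-horizon implementation}, arXiv:0806.3008.

\bibitem{CL} D.~Chatterjee and J.~Lygeros, \emph{Stability and performance of stochastic predictive control}, arXiv:1304.2581.

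\bibitem{Fu} A.~T.~Fuller, \emph{In-the-large stability of relay and saturating control systems with linear controllers}, Internat. J. Control 10 (1969), 457--480.

\bibitem{HW} A.~Hansson and B.~Wahlberg, \emph{Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems}, arXiv:2605.22965.

\bibitem{KL} S.~Koenig and Y.~Liu, \emph{The interaction of representations and planning objectives for decision-theoretic planning tasks}, J. Exp. Theor. Artif. Intell. 14 (2002), 303--326.

\bibitem{MNGPT} R.~H.~Moldenhauer, D.~Ne\v{s}i\'c, M.~Granzotto, R.~Postoyan and A.~R.~Teel, \emph{Robust recurrence of discrete-time infinite-horizon stochastic optimal control with discounted cost}, arXiv:2504.20705.

\bibitem{PBND} R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c and J.~Daafouz, \emph{Stability analysis of discrete-time infinite-horizon optimal control with discounted cost}, IEEE Trans. Automat. Control 62 (2017), 2736--2749.

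\bibitem{PZ} E.~Priola and J.~Zabczyk, \emph{Null controllability with vanishing energy}, SIAM J. Control Optim. 42 (2003), 1013--1032; \emph{Liouville theorems for non-local operators}, J. Funct. Anal. 216 (2004), 455--490.

\bibitem{RCMHL} F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem and J.~Lygeros, \emph{Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input}, arXiv:0907.1436.

\bibitem{SY} H.~J.~Sussmann and Y.~Yang, \emph{On the stabilizability of multiple integrators by means of bounded feedback controls}, Proc. 30th IEEE Conference on Decision and Control, 1991.

\bibitem{YSS} Y.~Yang, E.~D.~Sontag and H.~J.~Sussmann, \emph{Global stabilization of linear discrete-time systems with bounded feedback}, Systems Control Lett. 30 (1997), 273--281.

\end{thebibliography}

\end{document}
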